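# Exact Updating of the Householder QR Factorization in O(mn) Storage Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gram-Schmidt QR factorization of an $m\times n$ matrix can be updated in $O(mn)$ operations after a rank one change, or after the insertion or deletion of a row or column. We ask whether this is also possible for the Householder factorization, stored as usual by its reflection vectors. For each of the five modifications, an exact algebraic method that keeps $O(mn)$ numbers needs, in the worst case, at least a constant times the border rank of the $m\times n$ by $n\times n$ matrix product. The stored numbers may be any smooth functions of the matrix, supplied free of charge. For $n+2\le m\le 2n$, updating in this storage therefore has the same exponent $\omega$ as factoring afresh. Even with unlimited storage, exact rank one updating in $n^{2+o(1)}$ operations is possible if and only if $\omega=2$. The obstruction disappears when one $n\times n$ orthogonal matrix is placed between the reflectors and $R$. For this form, with $m>n$, we give stable $O(mn)$ algorithms for all five modifications. They maintain the complete orthogonal factor.

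## 1. Introduction.

The QR factorization of a real $m\times n$ matrix $A$ $(m>n)$ is normally computed and stored in the *Householder form*

$$A=H(y_1)\cdots H(y_n)\begin{pmatrix}R\\0\end{pmatrix},\qquad H(y)\equiv I-\frac{2yy^T}{y^Ty},\tag{1.1}$$

where $Y=(y_1,\dots,y_n)$ is unit lower trapezoidal and $R$ is upper triangular. This represents a complete $m\times m$ orthogonal factor in $O(mn)$ words.

The classical updating algorithms use other representations. Gill, Golub, Murray and Saunders [13] hold the complete factor explicitly, at a cost of $O(m^2)$ per update. Daniel, Gragg, Kaufman and Stewart [9] reach $O(mn)$ by holding only its first $n$ columns and reorthogonalizing. Later treatments, such as [4] and [3], likewise work with an explicit $Q$ or with $R$ alone. A last column is easily appended to (1.1) or removed from it. For the other modifications we know of neither an $O(mn)$ algorithm nor an earlier result explaining its absence.

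Our main result supplies the explanation. Suppose a method keeps $S$ numbers depending smoothly on $A$, and uses $T$ arithmetic operations, square roots and comparisons to produce the exact $Y$ of the modified matrix. For $n\ge16$ and $m\ge n+2$ we prove

$$T\,(S+mn)\ \ge\ c\,mn\,M(m,n),\tag{1.2}$$

where $c>0$ is absolute and $M(m,n)$ is the border rank of multiplying an $m\times n$ matrix by an $n\times n$ matrix. Nothing is charged for computing the stored numbers. They may include $A$, the explicit $m\times n$ factor $Q$, block reflector factors and inverses. If $m\le2n$ and $S=O(mn)$, then $T$ is at least of order $n^\omega$, where $\omega$ is the exponent of matrix multiplication. This exponent is attained by refactoring. For rank one changes, neither pivoting nor amortization avoids the bound, and $T$ is at least of order $n^{1+\omega/2}$ whatever the storage.

We also show that a small change of format removes the difficulty. If $R$ in (1.1) is replaced by $WR$, with $W$ orthogonal of order $n$, all five updates can be done stably in $O(mn)$ operations. Thus the complete factor of [13] is available, in product form, at the order of cost of [9].

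Several of the tools are borrowed.

- The relation between $Y$ and an LU factorization comes from [18] and [2].
- Extracting a bilinear algorithm from the second order terms of a program goes back to Strassen [17]. Static problems of linear algebra were shown to be as hard as matrix multiplication in [8], and algebraic lower bounds for changes of single entries appear in [12].
- Borel's fixed point theorem was applied to border rank by Landsberg and Michałek [16].
- Brand [6] keeps small factors apart from the tall ones when updating the singular value decomposition. Our passage of one reflector through a product is analogous to the chasing of rotations in [1].

The new difficulty in (1.2) is that any single matrix product hidden in an update might have been stored in advance. We overcome it by running several different updates from the same stored data and eliminating the contribution of those data.

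Section 2 contains two facts about reflectors, and Section 3 the updating algorithms. The lower bound is proved in Section 4. Section 5 treats approximate answers and states the limits of the results.

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$th axis vector. We write $(X;0)$ for $X$ with zero rows added below. Statements about rounding assume the standard model with unit roundoff $\delta$, without overflow or underflow.

## 2. Two Properties of Products of Reflectors.

We first express $Y$ as a function of $A$. Let $A_1$ and $Y_1$ denote the first $n$ rows of $A$ and $Y$.

**Lemma 2.1.** *Let $A$ have full column rank and satisfy* (1.1), *and let $C$ be the upper triangular Cholesky factor of $A^TA$. Then $R=-\Sigma C$ for a diagonal matrix $\Sigma$ of signs, and*

$$A+(\Sigma C;0)=YU\tag{2.1}$$

*with $U$ upper triangular and nonsingular.*

*Proof.* The first claim follows from $R^TR=A^TA$. Let $x$ be column $j$ of $(R;0)$. The reflectors after the $j$th fix $x$, so column $j$ of $A$ is $H(y_1)\cdots H(y_j)x$. This differs from $x$ by a combination of $y_1,\dots,y_j$, in which $y_j$ has coefficient $-2r_{jj}/\|y_j\|^2\ne0$. ∎

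Thus $A_1+\Sigma C=Y_1U$ is an LU factorization, and its leading principal minors are nonzero. For fixed $\Sigma$, (2.1) defines a function $Y=\mathcal Y_\Sigma(A)$ wherever $A$ has full rank and these minors do not vanish. Its entries are polynomials in the entries of $A$ and $C$, divided by products of the minors. The lemma also applies to any leading group of columns of $A$ and $Y$.

A product of two reflectors is a rotation, determined by a plane and an angle. The two vectors can therefore be turned together in their plane until one of them has a zero in a prescribed position. The plane is poorly determined when the vectors are nearly parallel, so the computation has to be arranged with care.

Let $a,b\in\mathbf R^m$ be unit vectors supported on an index set $J$, with $|J|\ge2$, and let $i\in J$. The *exchange at position $i$* is as follows.

*Step 1.* If $a_i=0$, put $z=a$. Otherwise put $z=\alpha a+\beta b$, where $(\alpha,\beta)=(b_i,-a_i)/\max\{|a_i|,|b_i|\}$. Set $z_i=0$.

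*Step 2.* Put $b'=z/\|z\|$. If $z=0$, take instead $b'=e_j$ for some $j\in J\setminus\{i\}$.

*Step 3.* Put $a'=(a^Tb)b'+(b^Tb')a-(a^Tb')b$, and normalize it.

**Lemma 2.2.** *The exchange uses $O(m)$ operations. The vectors $a',b'$ are supported on $J$, $b'_i=0$, and*

$$H(a)H(b)=H(a')H(b').$$

*In floating point arithmetic, with $m\delta$ small and inputs of length $1+O(m\delta)$, the zeros are exact and the two products differ by $O(m\delta)$.*

*Proof.* For unit vectors put $\gamma=a^Tb$ and $\Omega=ab^T-ba^T$. Multiplying out gives

$$H(a)H(b)=I+2\gamma\Omega+2\Omega^2,\qquad \sigma\equiv\|\Omega\|=(1-\gamma^2)^{1/2}.$$

It suffices to show that the exchange changes $\gamma$ and $\Omega$ by $O(m\delta)$. The exact case is $\delta=0$.

Replace $a,b$ and the computed $b'$ by the exact unit vectors in their directions. The computed $z$ equals $\alpha a+\beta b+e$, where $\max\{|\alpha|,|\beta|\}=1$ and $\|e\|=O(m\delta)$. Also $\|\alpha a+\beta b\|\ge\sigma$. Write $b'=f+g$, with $f$ in the span of $a,b$ and $g$ orthogonal to it. If $\sigma>2\|e\|$, then $\|z\|\ge\sigma/2$ and $\|g\|\le2\|e\|/\sigma+O(m\delta)$. If not, we use $\|g\|\le1$. In either case

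$$\sigma\|g\|=O(m\delta).$$

Up to $O(m\delta)$, Step 3 forms $\tilde a=\gamma b'+\Omega b'$. Now $\Omega g=0$, and $\Omega ff^T+ff^T\Omega=\|f\|^2\Omega$, as one checks for skew matrices of order two. Hence

$$\tilde a^Tb'=\gamma,\qquad \|\tilde a\|^2=1-\sigma^2\|g\|^2,$$

$$\tilde ab'^T-b'\tilde a^T=\Omega-\|g\|^2\Omega+\Omega fg^T+gf^T\Omega .$$

The last three terms have total norm at most $3\sigma\|g\|$, and the normalization changes $\tilde a$ by $O(m\delta)$. ∎

## 3. Updating With an Orthogonal Core.

In this section we represent $A$ by

$$A=P\,(WR;0),\qquad P\equiv H(y_1)\cdots H(y_n).\tag{3.1}$$

Here $y_j$ is a unit vector whose first $j-1$ entries vanish, and the *core* $W$ is orthogonal of order $n$. After scaling the vectors, (1.1) is the case $W=I$. The complete orthogonal factor $P\operatorname{diag}(W,I)$, or its transpose, can be applied to a vector in $O(mn)$ operations.

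We assume more rows than columns both before and after an update, but make no assumption on rank. Rows are held in the order given by a list of labels, so a new row may always be put last. Three auxiliary operations are needed.

*Absorbing a Reflector.* Given a unit vector $d$, exchange it with $y_1$ at position 1. Exchange the resulting second vector with $y_2$ at position 2, and continue, using $J=\{j,\dots,m\}$ at step $j$. This gives

$$H(d)H(y_1)\cdots H(y_n)=H(\bar y_1)\cdots H(\bar y_n)H(d').$$

The $\bar y_j$ have the required zeros. The first $n$ entries of $d'$ vanish, so $H(d')$ fixes $(WR;0)$ and can be discarded. We have obtained the form (3.1) of $H(d)A$.

*Opening on a Vector.* Given $v$, choose a Householder vector $y_{n+1}$, supported on positions $n+1,\dots,m$, such that $H(y_{n+1})P^Tv=(t;0)$ with $t\in\mathbf R^{n+1}$. With $P_+=PH(y_{n+1})$ and $W_+=\operatorname{diag}(W,1)$,

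$$v=P_+(t;0),\qquad A=P_+(K;0),\qquad K\equiv W_+(R;0)\in\mathbf R^{(n+1)\times n}.$$

*Closing.* Suppose $\bar A=P_*(K_*;0)$ and $K_*=W_*(\bar R;0)$, where $\bar R$ has order $l$ and $W_*$ is orthogonal of order $l+1$. Suppose also that $P_*$ is $H(y_1)\cdots H(y_l)$, possibly followed by $H(y_{l+1})$. Choose a unit vector $b\in\mathbf R^{l+1}$ such that $H(b)$ takes the last column of $W_*$ to a multiple of $e_{l+1}$. Then $H(b)W_*=\operatorname{diag}(\bar W,\pm1)$. With $d=P_*(b;0)$,

$$\bar A=H(d)P_*(\bar W\bar R;0)=H(d)H(y_1)\cdots H(y_l)(\bar W\bar R;0).$$

Absorbing $H(d)$ restores the form (3.1).

Each of these operations costs $O(mn)$. We combine them with the Givens algorithms of [13] and [9], applied only to matrices of order at most $n+1$, where they cost $O(n^2)$.

*Rank One Changes.* Open on $v$. Then

$$A+vu^T=P_+(K+tu^T;0),\qquad K+tu^T=W_+\big[(R;0)+(W_+^Tt)u^T\big].$$

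Triangularize the bracket by two sweeps of Givens matrices, accumulate them in $W_+$, and close.

*Column Insertion.* Open on the new column and insert $W_+^Tt$ at the required place in $(R;0)$. One Givens sweep, accumulated in $W_+$, gives (3.1) with $n+1$ columns.

*Column Deletion.* Remove the column from $R$. One Givens sweep, accumulated in $W$, leaves a triangle above a zero row. Close with $l=n-1$.

*Row Insertion.* Append a zero entry to every $y_j$, which appends a zero row to $A$. Then make a rank one change with $v=e_{m+1}$.

*Row Deletion.* Interchanging two rows is a reflection and can be absorbed, so we may delete the last row. Open on $e_m$; then $\|t\|=1$. Starting with $d=y_{n+1}$, for $j=n,\dots,1$ exchange the pair $(y_j,d)$ at position $m$, with $J=\{j,\dots,m\}$, and call the resulting pair $(d,y_j')$. This gives

$$P_+=H(d)P'=P'H(g),\qquad P'\equiv H(y'_1)\cdots H(y'_n),\quad g\equiv P'^Td.$$

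Every $y'_j$ has last entry zero, so $P'$ fixes $e_m$ and $H(g)(t;0)=e_m$. Since $m\ge n+2$, the vectors $(t;0)$ and $e_m$ are orthogonal. Therefore

$$g=\pm\big((t;0)-e_m\big)/\sqrt2.\tag{3.2}$$

Dropping the last row in $A=P'H(g)(K;0)$, and the last entries of the $y_j'$, we find

$$\bar A=P'\big(K-t(t^TK);0\big).$$

Update the small factorization by rank one as before, and close.

**Theorem 3.1.** *Each of the five updates uses $O(mn)$ operations and storage. There are an absolute constant $c$ and a polynomial $\kappa=\kappa(m,n)$ with the following property, provided $\kappa\delta$ is sufficiently small. Let $A$ be the matrix that the stored numbers represent exactly through* (3.1), *let $\epsilon\equiv\|W^TW-I\|\le1/2$, and let $\bar A$ be the exactly modified matrix. Then the computed numbers represent $\bar A+F$, where*

$$\|F\|\le(c\epsilon+\kappa\delta)(\|A\|+\|\bar A\|),\qquad \|\bar W^T\bar W-I\|\le\epsilon+\kappa\delta.$$

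*Proof.* The counts are clear. Write $O^*(\delta)$ for $\delta$ times a polynomial in $m,n$. The product $P$ is exactly orthogonal for any stored vectors. Forming and applying the reflectors and Givens matrices causes relative normwise errors $O^*(\delta)$ [14, Chapter 19]. So do the exchanges, by Lemma 2.2.

In row deletion we obtain $H(g)(t;0)=e_m+O^*(\delta)$. Thus a multiple of the unit vector $g$ lies within $O^*(\delta)$ of $(t;0)-e_m$, whose length is close to $\sqrt2$. Hence (3.2) holds to $O^*(\delta)$. The triangular factors, inserted vectors and rank one terms all have norm $O(\|A\|+\|\bar A\|)$.

Orthogonality of the core is used in only two places. The first is the replacement of $t$ by $W_+W_+^Tt$, with error at most $\epsilon\|t\|$. The second is closing. There $\epsilon'\equiv\|W_*^TW_*-I\|\le\epsilon+O^*(\delta)$ and, up to $O^*(\delta)$,

$$H(b)W_*=\begin{pmatrix}\bar W&0\\x^T&\nu\end{pmatrix},\qquad W_*^TW_*=\begin{pmatrix}\bar W^T\bar W+xx^T&\nu x\\\nu x^T&\nu^2\end{pmatrix}.$$

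It follows that $\|x\|\le2\epsilon+O^*(\delta)$. This bounds the discarded row $x^T\bar R$ and proves the estimate for $F$.

The Schur complement of $\nu^2$ in the second matrix is $\bar W^T\bar W$. Its inverse is a principal submatrix of the inverse of that matrix, so its eigenvalues lie in $[1-\epsilon',1+\epsilon']$, up to $O^*(\delta)$. This proves the second estimate. ∎

Only the core can drift from orthogonality. Refactoring the small matrix $WR$ after every $n$ updates costs $O(n^2)$ per update on average, and keeps $\epsilon=O(n\kappa\delta)$.

## 4. The Lower Bound for the Householder Form.

We return to (1.1) and consider five modifications:

(a) adding $vu^T$;

(b) appending a last row;

(c) inserting a first column;

(d) deleting a row whose index is given;

(e) deleting a column whose index is given.

An *updating scheme* for one of these consists of a state and a program. The *state* is any twice continuously differentiable map $s$ from a nonempty open set of $m\times n$ matrices into $\mathbf R^S$. The *program* receives $s(A)$ and the modification. It may use real constants, the operations $+,-,\times,/,\sqrt{\ }$, and comparisons with branching, all exact. It must output the matrix $\bar Y$ of a Householder form of the modified matrix $\bar A$, with any choice of signs.

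The *cost* $T$ is the largest number of steps in a run, with one step charged for each entry of $\bar Y$. Thus $T\ge mn/2$. Working storage is free, and neither $\bar R$ nor a new state need be produced. In cases (a)–(c) the program need only work for modifications in some nonempty open set.

Every nonempty open set of inputs has a nonempty open subset on which the program follows one path and all its values are twice continuously differentiable. Indeed, at each comparison or square root, the relevant continuous function either vanishes identically or has a fixed nonzero sign on a smaller open set. For the same reason, any state computed from $A$ by a program of bounded length is admissible.

The *rank* of a complex trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. It has *border rank* at most $r$ if it lies in the Zariski closure of the forms of rank at most $r$. A bilinear map is regarded as a trilinear form by pairing its value with a dual vector. Border rank does not increase under linear substitution in the arguments, and it is subadditive. Let $\rho(a,b,c)$ be the border rank of the $a\times b$ by $b\times c$ matrix product, and put $M(m,n)=\rho(m,n,n)$. Then $M(m,n)\le mn^2$, and Bini's theorem gives $M(n,n)\ge n^\omega$ [7, Chapter 15].

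Fix integers $q,p,k$, and let $\mathcal O=\mathbf C^{q\times p}\otimes\mathbf C^k$ be the space of $k$-tuples of $q\times p$ matrices. Consider bilinear maps

$$\Phi:\mathbf C^{q\times p}\times\mathbf C^{p\times p}\to\mathcal O.$$

For $S<\dim\mathcal O$, call $\Phi$ *$(S,r)$-reducible* if there is a subspace $\Lambda\subset\mathcal O^*$ of codimension $S$ such that the trilinear form of $\Phi$, with its third argument restricted to $\Lambda$, has border rank at most $r$. We call such a $\Lambda$ a *witness*.

**Lemma 4.1.** *The witnesses for a given $\Phi$ form a Zariski closed subset of the Grassmannian, and the $(S,r)$-reducible maps form a Zariski closed set.*

*Proof.* On each standard chart of the Grassmannian, $\Lambda$ has a basis depending polynomially on the coordinates. The coefficients of the restricted form are then polynomials in these coordinates and in $\Phi$. Hence the set of pairs $(\Phi,\Lambda)$ with $\Lambda$ a witness is closed. Since the Grassmannian is projective, the projection of this set to the first factor is closed. ∎

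**Lemma 4.2 (on stored products).** *Let $p$ be even and $kqp>4S$. Let $D_1,\dots,D_k$ be $p\times p$ matrices all of whose nontrivial complex combinations have rank at least $p/2$. If*

$$\Phi_0(Z,B)=(ZD_1B,\dots,ZD_kB)$$

*is $(S,r)$-reducible, then $r\ge\rho(\lceil q/2\rceil,p/2,p/2)$.*

*Proof.* Identify $\mathcal O^*$ with $\mathcal O$ by the entrywise bilinear pairing. For invertible $g,h$, the map $(X_j)\mapsto(gX_jh)$ takes witnesses to witnesses, because its effect is that of the substitution $Z\mapsto g^TZ$, $B\mapsto Bh^T$.

Borel's theorem [5, Theorem 10.4] states that a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point. By Lemma 4.1, some witness $\Lambda$ is therefore invariant under all invertible lower triangular $g$ and upper triangular $h$.

Let $E_{il}$ be the matrix units. Diagonal $g,h$ act on the spaces $E_{il}\otimes\mathbf C^k$ by distinct characters, so

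$$\Lambda=\bigoplus_{i,l}E_{il}\otimes\Lambda_{il},\qquad\Lambda_{il}\subset\mathbf C^k.$$

Invariance under elementary triangular matrices gives $\Lambda_{il}\subset\Lambda_{i'l'}$ whenever $i\le i'$ and $l\le l'$.

Put $a=\lceil q/2\rceil$ and $b=p/2$. If $\Lambda_{ab}=0$, then $\Lambda_{il}=0$ for all $i\le a$, $l\le b$, and $\Lambda$ has codimension at least $kab>S$. This is impossible. So there is a vector $\lambda\ne0$ that belongs to every $\Lambda_{il}$ with $i\ge a$, $l\ge b$.

The functionals $E_{il}\otimes\lambda$, for these $i$ and $l$, extract the corresponding entries of

$$Z\Big(\sum_j\lambda_jD_j\Big)B.$$

They cover at least $a$ rows and $b$ columns, and the middle matrix has rank at least $p/2$. A linear substitution now yields the stated matrix product. ∎

**Theorem 4.1.** *Let $n\ge16$ and $m\ge n+2$. Every updating scheme for any one of* (a)–(e) *satisfies*

$$T\,(S+mn)\ge2^{-24}\,mn\,M(m,n).\tag{4.1}$$

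*In cases* (a)–(c) *it also satisfies, whatever the value of $S$,*

$$T\ge2^{-13}\,\big(mn\,M(m,n)\big)^{1/2}.\tag{4.2}$$

*Proof.* Put

$$p=2\lfloor n/16\rfloor\ge n/16,\qquad q=m-7p\ge m/8,\qquad k=\lfloor4S/(qp)\rfloor+1.$$

If $k>p/2$, then $S\ge qp^2/8\ge2^{-14}mn^2$, and (4.1) follows from $T\ge mn/2$. We may thus assume $k\le p/2$.

*Step 1. The bilinear map.* We apply $k$ modifications separately to the same matrix $A$. In case (d) they delete the last $k$ rows, one each. In case (e) they delete the first $k$ columns, one each. In the other cases their data are variables. Let $\theta$ consist of $A$ and all these data, and let $\bar A_j(\theta)$ be the *first $3p$ columns* of the $j$th modified matrix. Divide these columns into consecutive groups 0, 1, 2 of size $p$.

For $Z\in\mathbf R^{q\times p}$, let $\hat Z$ contain $Z$ in rows $3p+1,\dots,3p+q$ of group 1. For $B\in\mathbf R^{p\times p}$, let $\hat B$ contain $B$ in rows $p+1,\dots,2p$ of group 2. All their other entries are zero. These positions come from the same entries of $A$ for every $j$. Thus one perturbation of $A$, linear in $(Z,B)$, adds $\hat Z+\hat B$ to every $\bar A_j$.

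Choose a nonempty open set of $\theta$ on which the $\bar A_j$ have full rank and each of the $k$ runs follows a fixed smooth path. The triangular factors depend continuously on the modified matrices and the outputs, so we may also assume that the signs $\Sigma_j$ are fixed. The first $3p$ columns of the $j$th output are then $\mathcal Y_{\Sigma_j}(\bar A_j)$.

Let $[\,\cdot\,]$ select rows $3p+1,\dots,3p+q$ of group 2, and define

$$\Phi_\theta(Z,B)=\left(\frac{\partial^2}{\partial\alpha\,\partial\beta}\Big[\mathcal Y_{\Sigma_j}(\bar A_j+\alpha\hat Z+\beta\hat B)\Big]_{\alpha=\beta=0}\right)_{j=1}^k.$$

We extend $\Phi_\theta$ bilinearly to complex arguments.

*Step 2. The program makes $\Phi_\theta$ reducible.* For any value $f$ in a run, let $f_Z$ and $f_B$ be its first derivatives in the two directions, and $f_{ZB}$ its mixed derivative. If an operation forms $f=\varphi(g,h)$, then

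$$f_{ZB}=\varphi_gg_{ZB}+\varphi_hh_{ZB}+g_Z(\varphi_{gg}g_B+\varphi_{gh}h_B)+h_Z(\varphi_{gh}g_B+\varphi_{hh}h_B).$$

Each operation thus introduces at most two products of a linear form in $Z$ with a linear form in $B$. Constants and modification data have zero derivatives. All $k$ runs start from the same state $(s_1,\dots,s_S)$, so

$$\Phi_\theta=\sum_{i=1}^S(s_i)_{ZB}\,o_i+\Psi,$$

where $o_i\in\mathcal O$ and $\Psi$ has rank at most $2kT$. Any subspace of codimension $S$ that annihilates the $o_i$ is a witness. Hence $\Phi_\theta$ is $(S,2kT)$-reducible on our open set.

*Step 3. Continuation.* Let $\Theta$ be the set of all real $\theta$ for which every $\bar A_j$ has full rank. Each map $\theta\mapsto\bar A_j$ is a polynomial submersion, and $\bar A_j$ has more rows than columns. The complement of $\Theta$ is therefore an algebraic set of codimension at least two, and $\Theta$ is connected.

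The Cholesky factors $C_j$ of $\bar A_j^T\bar A_j$ are real analytic on $\Theta$. So is the product $\pi(\theta)$ of all the leading principal minors that occur in the functions $\mathcal Y_{\Sigma_j}(\bar A_j)$. The coefficients of $\Phi_\theta$ are analytic functions divided by powers of $\pi$, and $\pi\ne0$ on our open set by Lemma 2.1.

Let $F$ be any polynomial that vanishes on the $(S,2kT)$-reducible maps. For large $N$, the function $\pi^NF(\Phi_\theta)$ is analytic on $\Theta$. It vanishes on an open set, and so it vanishes identically. By Lemma 4.1, $\Phi_\theta$ is $(S,2kT)$-reducible at *every* $\theta\in\Theta$ with $\pi(\theta)\ne0$, even where the scheme is not defined.

*Step 4. Evaluation at special points.* Suppose the first $3p+q$ rows of every $\bar A_j$ vanish. Then $\pi\ne0$. Adding $\alpha\hat Z+\beta\hat B$ changes the Gram matrix, and hence $C_j$, by $O(\alpha^2+\beta^2)$. The first $3p$ rows of $\hat B$ form a strictly upper triangular matrix $\hat B_1$. The LU factorization in Lemma 2.1 is therefore trivial, and

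$$U=\Sigma_jC_j+\beta\hat B_1+O(\alpha^2+\beta^2).$$

Rows $3p+1,\dots,3p+q$ of $Y$ are $\alpha(0,Z,0)U^{-1}$. Let $D_j$ and $D_j'$ be the diagonal blocks of $(\Sigma_jC_j)^{-1}$ for groups 1 and 2. Expansion of $U^{-1}$ gives

$$\Phi_\theta(Z,B)=(-ZD_jBD_j')_{j=1}^k.$$

The factors $-D'_j$ can be removed by an invertible linear map of $\mathcal O$. Thus $(ZD_jB)_{j=1}^k$ is $(S,2kT)$-reducible.

*Step 5. Choice of the point.* Let $w_1,\dots,w_k\in\mathbf R^p$ be small, and let $\hat w_j$ be $w_j$ placed in the positions of group 1. Take $A$ to be zero except for its last $4p$ rows, which form a matrix $G$. Entries of $G$ not specified below are zero, and the $e_i$ are axis vectors of $\mathbf R^{4p}$.

(a) The first $3p$ columns of $G$ are $e_1,\dots,e_{3p}$. Modification $j$ adds $\hat w_j^T$ to the last row.

(b) With the same $G$, modification $j$ appends the row $\hat w_j^T$.

(c) The first $3p-1$ columns of $G$ are $e_1,\dots,e_{3p-1}$. The $j$th new column vanishes above $G$, and its last $4p$ entries form the vector $\sum_i(w_j)_ie_{p-1+i}+(1-\|w_j\|^2)^{1/2}e_{4p}$.

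(d) The last $k$ rows of $G$ are the $\hat w_j^T$, and its leading block of order $3p$ is $(I-\sum_j\hat w_j\hat w_j^T)^{1/2}$. Modification $j$ deletes the row $\hat w_j^T$.

(e) The first $3p+1$ columns of $G$ are $e_1,\dots,e_{3p+1}$, except that $\sum_j(w_j)_ie_j$ is added to column $p+1+i$ for $1\le i\le p$. Modification $j$ deletes column $j$.

In each case $\theta\in\Theta$ and Step 4 applies. After group 0 is projected out, group 1 of $\bar A_j$ has Gram matrix $I\pm w_jw_j^T$, with the minus sign in (c) and (d). The $i$th diagonal entry of the triangular matrix $D_j$ therefore has a fixed sign and the square

$$\frac{1\pm\sum_{l<i}(w_j)_l^2}{1\pm\sum_{l\le i}(w_j)_l^2}.$$

These entries can be varied independently, by choosing $(w_j)_1,(w_j)_2,\dots$ in turn. So the $p\times k$ matrix whose columns are the diagonals of the $D_j$ ranges over a set with nonempty interior. Choose it with all its minors of order $k$ nonzero. Every nontrivial complex combination of the $D_j$ is then triangular with at most $k-1$ zeros on its diagonal, and has rank greater than $p/2$.

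*Step 6. Conclusion.* Lemma 4.2 gives $2kT\ge\rho(\lceil q/2\rceil,p/2,p/2)$. Since $q/2\ge m/16$ and $p/2\ge n/32$, partitioning into blocks gives

$$M(m,n)\le2^{14}\cdot2kT\le2^{15}\,T\Big(1+\frac{512\,S}{mn}\Big).$$

This implies (4.1).

In cases (a)–(c), first restrict the scheme to a product of open sets on which it follows a single path. That path reads at most $2T$ entries of the state, and the others can be discarded. Applying (4.1) with $S\le2T$ and $mn\le2T$ yields (4.2). ∎

**Corollary 4.1.** *Let $n+2\le m\le2n$. For each of* (a)–(e), *schemes with $S=O(mn)$ have $T=\Omega(n^\omega)$, while $T=O(n^{\omega+\epsilon})$ is attainable with $S=mn$ for every $\epsilon>0$. For* (a)–(c), *schemes with arbitrary storage have $T=\Omega(n^{1+\omega/2})$, and $T=n^{2+o(1)}$ is attainable if and only if $\omega=2$.*

*Proof.* For the lower bounds use $M(m,n)\ge n^\omega$. For the upper bounds, store $A$, modify it, and apply the recursive Householder algorithm of [10, Section 4.1], which takes $O(n^{\omega+\epsilon})$ operations. ∎

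**Corollary 4.2.** *For rank one changes, the bounds of Theorem 4.1 remain valid if the program may choose row and column permutations of $\bar A$ before factoring it. They also hold for the amortized cost of any method whose preprocessing and updates are programs of the above kind, each of bounded length, and which keeps at most $S$ numbers between updates.*

*Proof.* The permutations are constant on a fixed path, and can be removed by relabeling the entries of $A$, $u$ and $v$.

For the second claim we construct an arbitrarily long sequence in which every update obeys the bounds. Suppose some modifications have been fixed, and the computation so far follows one smooth path for an open set of initial matrices. The current matrix is a fixed translate of the initial one, so the state is a smooth function of the current matrix. Choose a product of open sets of current matrices and next modifications on which the next update follows one smooth path. Theorem 4.1 bounds the length of this path. Fix one of these modifications and repeat. ∎

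## 5. Approximate Updates and Concluding Remarks.

Theorem 4.1 covers methods that would be exact without rounding, as those of [9] and [13] are. For methods that only approximate $Y$ we have a weaker, conditional statement. It uses clique counting, a standard source of conditional bounds for dynamic problems [15]. We adopt the usual rule that $r_{jj}$ has the sign opposite to the pivot.

**Theorem 5.1.** *There is a constant $\gamma$ with the following property. Consider matrices with $m\le3n$, entries of $O(\log n)$ bits, and condition number at most 2. Suppose a word RAM algorithm, after preprocessing time $T_0(n)$, supports appending and removing a last row in amortized time $T(n)$, and reports $Y$ after each update with entrywise error at most $n^{-\gamma}$. Then the 4-cliques of a graph on $N$ vertices can be counted in time $O(T_0(3N)+N\,T(3N)+N^3)$.*

*Proof.* Let $\Gamma$ be the adjacency matrix. Let $Z\in\mathbf R^{N\times2N}$ have the columns of $\Gamma$ in its odd positions and zeros elsewhere. Let $B\in\mathbf R^{2N\times N}$ have row $l$ of $\Gamma$ in both rows $2l-1$ and $2l$. For a small power of two $\eta$, put

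$$A=\begin{pmatrix}3I_{2N}&4\eta^2B\\0&3I_N\\4I_{2N}&-3\eta^2B\\0&4I_N\\\eta^2Z&0\end{pmatrix}.$$

Given $x\in\{0,1\}^N$, append the row $(5\eta w^T,0)$, where $w=(x_1,-x_1,\dots,x_N,-x_N)^T$. The resulting Gram matrix is block diagonal. Its Cholesky factor has the blocks

$$C_1=5I+5\eta^2\Delta+O^*(\eta^4),\qquad C_2=5I+O^*(\eta^4),$$

where $\Delta$ is upper triangular with $\Delta+\Delta^T=ww^T$, and $O^*$ hides a fixed power of $N$.

The top square block of $A$ is upper triangular, so no reflector alters a later pivot row. Every pivot is 3, and thus $\Sigma=I$. By Lemma 2.1, the block of $\bar Y$ in the rows of $Z$ and the last $N$ columns is

$$-4\eta^4Z(3I+C_1)^{-1}B(3I+C_2)^{-1}.$$

We have $ZB=\Gamma^2$. In row $2l-1$ of $\Delta B$ the later pairs of indices cancel, leaving $-x_l/2$ times row $l$ of $\Gamma$. The block therefore equals

$$-\frac{\eta^4}{16}\Big(\Gamma^2+\frac5{16}\eta^2\,\Gamma\operatorname{diag}(x)\Gamma+O^*(\eta^4)\Big).$$

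Take $\eta$ to be of the order of a sufficiently high fixed power of $1/N$. Then all the matrices satisfy the hypotheses. Once $\Gamma^2$ has been computed, accuracy $\eta^7$ in $\bar Y$ determines the integer matrix $X=\Gamma\operatorname{diag}(x)\Gamma$.

If $x$ marks the neighbors of a vertex, then $\sum_{i,l}x_ix_l\Gamma_{il}X_{il}$ is six times the number of 4-cliques containing that vertex. Remove the appended row and repeat for every vertex. ∎

Nearly quadratic updates after cubic preprocessing would thus count 4-cliques in $N^{3+o(1)}$ time. We know of no algorithm that does so. The standard method [11] requires an $N\times N^2$ by $N^2\times N$ matrix product.

Theorem 4.1 is a comparison with matrix multiplication, and gives a polynomial separation from Gram-Schmidt updating for nearly square matrices only if $\omega>2$. Some such condition is unavoidable, since one can always refactor. Its constants are too small to predict running times at practical sizes, and we have not tested the algorithms of Section 3 numerically. We leave open whether more than $O(mn)$ storage can bring the exponent below $\omega$, and whether the bound extends to products of $n$ reflectors without the trapezoidal zero pattern.
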